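# Admissibility of the Sample Median and Other Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Order statistics are the standard distribution-free estimators of quantiles. Brown (1988) proved that, under invariant loss, the sample median is admissible in discrete models but inadmissible over continuous distributions when the sample size is even. This paper settles the remaining case: for odd sample sizes it is admissible. More generally, for every quantile and every bounded, lower semicontinuous, bowl-shaped invariant loss, an order statistic is admissible if and only if it is the unique best invariant estimator. When two order statistics tie, clamping any fixed number between them gives an admissible minimax estimator. The proof uses rules that resemble the clamped threshold of synthetic-powered predictive inference. We show that every competitor can be reduced to a rule that only interleaves the sample with finitely many untrusted points, and we then show that no such rule improves on these estimators. The method also proves that the sign-test confidence interval for the median is admissible, and that there is no Stein effect across independent samples.

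## 1 Introduction

### 1.1 Background and motivation

Suppose we estimate the $p$-th quantile of an unknown continuous distribution function $F$, and judge an estimate $a$ by how far $F(a)$ is from $p$. This is a textbook invariant decision problem [10, Section 4.8], and its best invariant solution is an order statistic. The same problem arises in conformal prediction, where $a$ is a score threshold and $F(a)$ is its coverage given the calibration data.

Being best among invariant rules does not mean that a rule cannot be improved. The best invariant estimators of $F$ itself are inadmissible under Cramér–von Mises losses [7, 19]. For the median, Brown [7] proved admissibility in discrete models and inadmissibility in the continuous model for even sample sizes. The discrete answer therefore does not transfer. To our knowledge, the continuous problem has remained unresolved for odd sample sizes, and more generally whenever the best order statistic is unique.

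Synthetic data give this question a practical form, since an estimator that consults a generative model is no longer invariant. *Can any estimator, with any outside information, be at least as accurate as the sample median for every continuous distribution, and more accurate for some?*

Related literature is reviewed in Appendix A.

### 1.2 Preview of the approach and key contributions

Our starting point is the clamp in synthetic-powered predictive inference (SPI), due to Bashari et al. [2]. SPI uses the real sample only through the way it interleaves with a list of untrusted synthetic points. Its threshold is a synthetic point clamped between two real order statistics. We call a rule that sees only such an interleaving, and outputs one of the interleaved points, a *transport rule*.

The main observation is that transport rules are universal for our question. Any estimator that competes with an order statistic gives rise to a transport rule, with $n+1$ synthetic points, that competes equally well. The risk of a transport rule has only finitely many parameters, so it can be analyzed exactly. This yields four results.

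1. **A complete classification.** An order statistic is admissible exactly when it is the unique best invariant estimator. It is then the unique minimax estimator.
2. **An admissible replacement.** When two order statistics tie, the SPI clamp between them is minimax and admissible, wherever the synthetic point lies.
3. **A linear price for deviating.** A rule whose risk exceeds that of one of these estimators by at most $\varepsilon$, for all $F$, can differ from it with probability at most $C\varepsilon$.
4. **Extensions.** The sign-test interval for the median is admissible. Admissibility is preserved across any number of independent samples, but can fail for two quantiles of one sample.

## 2 Problem setup

Let $\mathcal F$ be the set of continuous distribution functions on $\mathbb R$. We observe $X=(X_1,\dots,X_n)$, i.i.d. from $F\in\mathcal F$, with order statistics $X_{(1)}<\dots<X_{(n)}$. Put $X_{(0)}=-\infty$ and $X_{(n+1)}=+\infty$.

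An estimator $\delta$ is a Markov kernel from $\mathbb R^n$ to $[-\infty,\infty]$. This includes rules that use synthetic data from any fixed generator, even one that is given $X$ as input. The risk is
$$R(F,\delta)=\mathbb E_F\,\ell(F(\delta)).$$
Throughout, $\ell:[0,1]\to\mathbb R$ is bounded, lower semicontinuous and not almost everywhere constant. It is nonincreasing on $[0,p]$ and nondecreasing on $[p,1]$, where $p\in(0,1)$. Examples are $|u-p|$, $(u-p)^2$ and $\mathbf 1\{|u-p|>\eta\}$.

An estimator *dominates* another if its risk is no larger for all $F\in\mathcal F$ and smaller for some. An estimator is *admissible* if nothing dominates it. We identify estimators that agree almost surely under every $F\in\mathcal F$.

### 2.1 Background: invariant estimators and clamping

The nonrandomized symmetric estimators that commute with increasing bijections of $\mathbb R$ are $X_{(0)},\dots,X_{(n+1)}$. They have constant risks
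$$r_j=\mathbb E\,\ell(U_{(j)}),$$
where the $U_{(j)}$ are uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. For $0\le j\le n$ and $t\in\mathbb R$, define the clamp
$$\delta^{j,t}=\max\{\min\{t,X_{(j+1)}\},X_{(j)}\}.$$
This is the SPI threshold with synthetic quantile $t$ and two adjacent order statistics as guardrails.

**Lemma 2.1.** For all $F\in\mathcal F$, we have $R(F,\delta^{j,t})\le\max\{r_j,r_{j+1}\}$. The inequality is strict when $F(t)=p$.

The lemma is elementary, and the inadmissibility it implies for the median at even $n$ is Brown's result [7]. It shows that $X_{(k)}$ is inadmissible unless it strictly beats both its neighbors. We therefore study a reference estimator $\delta^*$ in two cases.

- **Case I.** $r_k<\min\{r_{k-1},r_{k+1}\}$ for some $1\le k\le n$, and $\delta^*=X_{(k)}$.
- **Case II.** $r_k=r_{k+1}$ for some $0\le k\le n$, and $\delta^*=\delta^{k,t}$ for a fixed $t\in\mathbb R$.

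In Case I, $k$ is the only minimizer of $j\mapsto r_j$. In Case II, the minimizers are $k$ and $k+1$ (Appendix B.1). The *excess risk* of an estimator is
$$\varepsilon(\delta)=\sup_{F\in\mathcal F}\{R(F,\delta)-R(F,\delta^*)\}.$$

## 3 Methodology

### 3.1 Reduction to transport rules

The argument has three steps. All proofs are in Appendix B.

**Step 1. Interleave the sample with synthetic points.** Let $M=n+2$. Points $-\infty=z_0<z_1<\dots<z_M=\infty$ divide the line into $M$ cells. Cell $c$ has mass $\theta_c=F(z_c)-F(z_{c-1})$ and contains $\nu_c$ observations. The count vector $\nu$ records the interleaving and has a multinomial law $P_\theta$.

Merge the $z_c$ and the observations into a list of *knots* $W_0<\dots<W_{n+M}$, and put $V_v=F(W_v)$. For $1\le g\le n+M$, *gap* $g$ is the interval $(W_{g-1},W_g)$.

The law of $V$ given $\nu$ depends only on $\theta$. Its entries are the partial sums $T_c=\theta_1+\dots+\theta_c$, together with $\nu_c$ sorted independent uniform points in each $[T_{c-1},T_c]$.

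A *transport rule* $q$ outputs knot $v$ with probability $q(\nu,v)$. Its risk is
$$\rho(\theta,q)=\sum_\nu P_\theta(\nu)\sum_v q(\nu,v)\,\mathbb E[\ell(V_v)\mid\theta,\nu].$$

A *configuration* designates two cells as *anchors*. The other $n$ cells are *ordinary*. In Case I the anchors are cells $1$ and $M$. In Case II they are two adjacent cells whose common endpoint is $t$.

In both cases $\delta^*$ is itself a transport rule $q^*$, which outputs a knot $v^*(\nu)$. Define
$$\varepsilon(q)=\sup_\theta\{\rho(\theta,q)-\rho(\theta,q^*)\}.$$

**Step 2. Extract a transport rule from an arbitrary estimator.** Let $\nu^\circ$ be the count vector with one observation in each ordinary cell. For $x_1<\dots<x_n$, let $\bar\delta(\cdot\mid x)$ be the law of $\delta$ given that the order statistics equal $x$. This is the average of the kernel over the $n!$ orderings of $x$.

**Proposition 3.1** (Universality of transport rules). Let $\delta$ be any estimator and let $F\in\mathcal F$. For $F$-almost every ordered sample $x$, there are a configuration and a transport rule $q$ such that
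$$\varepsilon(q)\le\varepsilon(\delta)\qquad\text{and}\qquad q(\nu^\circ,v^*(\nu^\circ))\le\bar\delta(\{\delta^*(x)\}\mid x).$$

**Step 3. Split one synthetic observation between the anchors.** Let $\mu=d\ell$ be the distributional derivative of $\ell$, a finite signed measure on $(0,1)$. Define
$$\psi(s)=\int u^s(1-u)^{n-s}\,d\mu(u),\qquad 0\le s\le n.$$
Appendix B.1 shows that $r_{j+1}-r_j=\binom nj\psi(j)$. We use the zero of $\psi$ to assign pseudo-counts $\gamma_c$ to the cells. Ordinary cells get $\gamma_c=0$.

- In Case I, $\psi$ vanishes at $s=k-1+\alpha$ for some $\alpha\in(0,1)$. Set $\gamma_1=\alpha$ and $\gamma_M=1-\alpha$.
- In Case II, $\psi$ vanishes at $s=k$. Give each anchor the pseudo-count $1/2$.

Write $\mathbb E_\nu$ for expectation when $\theta\sim\mathrm{Dirichlet}(\nu+\gamma)$ and $V$ is then drawn given $(\theta,\nu)$. A zero Dirichlet parameter means that the corresponding $\theta_c$ is zero.

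**Lemma 3.2.** For every count vector $\nu$ and every $v\ne v^*(\nu)$,
$$\mathbb E_\nu\,\ell(V_v)>\mathbb E_\nu\,\ell(V_{v^*(\nu)}).$$

A single choice of $\gamma$ works for all interleavings at once. This permits an induction on the set of occupied cells.

**Proposition 3.3.** There is a constant $C_0=C_0(n,\ell)\in(0,\infty)$ such that, in every configuration, every transport rule satisfies
$$1-q(\nu,v^*(\nu))\le C_0\,\varepsilon(q)\quad\text{for all }\nu.$$

### 3.2 Theoretical guarantees

The two propositions give the main result.

**Theorem 3.4** (The price of deviating). In Case I or Case II, there is a constant $C=C(n,\ell)\in(0,\infty)$ such that, for every estimator $\delta$ and every $F\in\mathcal F$,
$$\mathbb P\{\delta\ne\delta^*\mid X\}\le C\,\varepsilon(\delta)\qquad F\text{-almost surely}.$$

In particular, $\varepsilon(\delta)\ge0$, with equality only if $\delta=\delta^*$. For nonrandomized estimators the left side is $0$ or $1$. Any such estimator other than $\delta^*$ therefore has excess risk at least $1/C$, however rarely it deviates.

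**Corollary 3.5** (Classification).

(a) For $1\le k\le n$, the estimator $X_{(k)}$ is admissible if and only if $r_k<\min\{r_{k-1},r_{k+1}\}$. It is then the unique minimax estimator.

(b) If $r_k=r_{k+1}$, then $\delta^{k,t}$ is admissible and minimax for every $t\in\mathbb R$.

(c) Suppose $\ell(u)=\ell(1-u)$. For odd $n$, the sample median is admissible and is the unique minimax estimator. For even $n$, every $\delta^{n/2,t}$ is admissible and minimax.

### 3.3 Beyond a single point estimate

#### 3.3.1 Borrowing from other populations

SPI also uses samples from other populations as synthetic data. Stein's phenomenon suggests that such borrowing could lower the *total* risk, even if it cannot uniformly lower each term. For quantiles, it cannot.

**Theorem 3.6** (No Stein effect across samples). Consider $d$ independent samples from arbitrary $F_1,\dots,F_d\in\mathcal F$. Sample $h$ has its own size $n_h$, loss $\ell_h$, and reference estimator $\delta_h^*$ from Case I or Case II. Under the loss $\sum_h\ell_h(F_h(a_h))$, the vector $(\delta_1^*,\dots,\delta_d^*)$ is admissible among all estimators that use the $d$ samples jointly.

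#### 3.3.2 Confidence intervals for the median

For a possibly randomized interval $[\delta_1,\delta_2]$ with $\delta_1\le\delta_2$, define its *coverage* and *expected content* as
$$\mathbb P_F\{F(\delta_1)\le\tfrac12\le F(\delta_2)\}\qquad\text{and}\qquad\mathbb E_F[F(\delta_2)-F(\delta_1)].$$
The sign-test interval [18] is $[X_{(k)},X_{(n+1-k)}]$, where $1\le k\le n/2$.

**Theorem 3.7** (Admissibility of the sign-test interval). Suppose an interval has at least the coverage and at most the expected content of $[X_{(k)},X_{(n+1-k)}]$, for every $F\in\mathcal F$. Then it equals $[X_{(k)},X_{(n+1-k)}]$ almost surely under every $F\in\mathcal F$.

## 4 Examples

### 4.1 Standard losses

By Corollary 3.5, $X_{(k)}$ is admissible exactly when $\psi(k-1)<0<\psi(k)$. Evaluating $\psi$ gives the following criteria.

| Loss | $X_{(k)}$ is admissible if and only if |
|---|---|
| $(u-p)^2$ | $k<(n+2)p<k+1$ |
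| $\lvert u-p\rvert$ | $p$ lies strictly between the medians of $\mathrm{Beta}(k,n-k+2)$ and $\mathrm{Beta}(k+1,n-k+1)$ |
| $\mathbf 1\{\lvert u-p\rvert>\eta\}$, with $0<\eta<\min\{p,1-p\}$ | $k-1<\frac{nB}{A+B}<k$, where $A=\log\frac{p+\eta}{p-\eta}$ and $B=\log\frac{1-p+\eta}{1-p-\eta}$ |

For example, consider calibrating a threshold to coverage $p=0.9$ under squared error. With $n=18$ real scores, clamping a synthetic quantile between $X_{(17)}$ and $X_{(18)}$ is a uniform improvement on both, and the result cannot be improved further. With $n=19$, any use of synthetic data that beats $X_{(18)}$ for one distribution must lose to it for another.

### 4.2 Two quantiles of one sample

The independence in Theorem 3.6 is needed. Within one sample, a Stein effect already occurs in dimension two, and a transport rule with one synthetic point exhibits it.

**Proposition 4.1.** Let $n=2k+1\ge3$ and $\frac{k+1}{2k+4}<p<\frac{k+1}{2k+3}$. Under squared loss, $X_{(k)}$ is admissible for the $p$-th quantile and $X_{(k+2)}$ is admissible for the $(1-p)$-th. Under the sum of these losses, the pair is dominated by the following rule, for any fixed $t$:

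- replace $X_{(k)}$ by $t$ when $X_{(k)}<t<X_{(k+1)}$;
- replace $X_{(k+2)}$ by $t$ when $X_{(k+1)}<t<X_{(k+2)}$.

## 5 Discussion

Untrusted information can uniformly improve a best invariant quantile estimator only when there is a tie to break. In that case, clamping one synthetic point is already admissible.

The results have three limitations. The constant $C$ is not explicit, and we do not control its growth with $n$. Theorem 3.4 is therefore compatible with methods such as SPI that accept a small worst-case loss in exchange for a substantial gain. We also assumed a bounded loss. Finally, Proposition 4.1 shows that joint admissibility within one sample requires a further condition, which we have not determined.

## A Related work

The closest work is Brown [7], described in Section 1.1. Zieliński [21] finds optimal quantile estimators within the equivariant class. Malinovsky and Rinott [14] study invariance and minimaxity in finite populations. Peña and Kim [17] optimize confidence regions for the median among equivariant regions. Our admissibility results allow all measurable, randomized competitors.

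For a one-dimensional location parameter, the link between uniqueness and admissibility of the best invariant estimator goes back to Blackwell [4], Farrell [9] and Brown [5]. Corollary 3.5 is its counterpart for the group of all increasing bijections. The notion of admissibility in Theorem 3.7 follows Joshi [13], with probability content in place of length.

Yu and Chow [20] prove minimaxity results by finding a distribution under which a given estimator is nearly invariant. We claim no novelty for minimaxity itself. Admissibility requires control of the estimator near almost every sample, which Proposition 3.1 supplies.

The use of Ramsey's theorem to make an algorithm depend only on order is from [16]; see also [8]. Coloring a sample together with one test point is from [1]. The induction in Proposition 3.3 is a quantitative form of the stepwise Bayes method [6, 12], which has been used with improper Dirichlet priors in discrete nonparametric models [15]. Theorem 3.6 parallels Gutmann's theorem for finite sample spaces [11]. The new ingredients are the local reduction of the continuous problem and the fractional pseudo-counts of Lemma 3.2.

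Transport rules resemble the construction in [2]. Its successor [3] treats general inference problems and shows that some relaxation of the error level is needed to benefit from synthetic data. That result concerns error-rate guarantees, whereas ours concerns domination of a risk function.

## B Mathematical proofs

### B.1 Preliminaries

The measure $\mu$ is nonzero, nonpositive on $(0,p)$ and nonnegative on $(p,1)$. Monotonicity and lower semicontinuity make $\ell$ continuous at $0$ and $1$, and $\ell$ has at most countably many discontinuities.

Suppose $V\le V'$ are random points of $[0,1]$, each either atomless or identically $0$ or $1$. Both are almost surely continuity points of $\ell$, so Fubini's theorem gives
$$\mathbb E[\ell(V')-\ell(V)]=\int\mathbb P\{V<u<V'\}\,d\mu(u).\tag{1}$$
In particular, $r_{j+1}-r_j=\binom nj\psi(j)$. Write $g_s(u)=u^s(1-u)^{n-s}$.

**Lemma B.1.** Suppose $\psi(s)=0$ and $K$ is bounded. If $K/g_s$ is strictly increasing on $(0,1)$, then $\int K\,d\mu>0$. If it is strictly decreasing, then $\int K\,d\mu<0$.

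*Proof.* Since $\mu\ne0$ and $\int g_s\,d\mu=0$, the measure $\mu$ is not concentrated at $p$. Moreover,
$$\int K\,d\mu=\int\Big(K-\frac{K(p)}{g_s(p)}\,g_s\Big)d\mu.$$
In the increasing case, the integrand is strictly negative on $(0,p)$, zero at $p$, and strictly positive on $(p,1)$. The integral is therefore positive. The decreasing case is symmetric. ∎

The function $\psi$ is continuous. Taking $K=g_{s'}$ shows that $\psi$ is negative to the left of any zero and positive to the right. This proves the claims about minimizers in Section 2.1.

### B.2 Proof of Lemma 2.1

Put $\theta=F(t)$. The risk of $\delta^{j,t}$ is
$$\phi(\theta)=\mathbb E\,\ell\big(\operatorname{med}(U_{(j)},\theta,U_{(j+1)})\big).$$
The integrand is nonincreasing in $\theta$ on $[0,p]$ and nondecreasing on $[p,1]$. Since $\phi(0)=r_j$ and $\phi(1)=r_{j+1}$, the inequality follows.

The same monotonicity gives $\phi(p)\le\mathbb E\min\{\ell(U_{(j)}),\ell(U_{(j+1)})\}$. This can equal $\max\{r_j,r_{j+1}\}$ only if $\ell(U_{(j)})=\ell(U_{(j+1)})$ almost surely. That would make $\ell$ almost everywhere constant. ∎

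### B.3 Proof of Proposition 3.1

This proof uses only that $\ell$ is bounded and lower semicontinuous. By adding a constant, assume $\ell\ge0$.

Transform data and actions by the homeomorphism $(F+\Phi)/2:[-\infty,\infty]\to[0,1]$, where $\Phi$ is the standard normal distribution function. The decision problem is unchanged, and $F$ becomes absolutely continuous. It therefore suffices to treat Lebesgue-almost every ordered $x\in(0,1)^n$.

Fix an $x$ that is a Lebesgue point of $y\mapsto\bar\delta(I\mid y)$ for every closed interval $I$ with rational endpoints. In Case II, also require $x_i\ne t$ for all $i$.

**Cells and bins.** For small $\eta>0$, take the $n$ intervals $(x_i,x_i+\eta)$. Add the anchor intervals $(0,\eta)$ and $(1-\eta,1)$ in Case I, or $(t-\eta,t)$ and $(t,t+\eta)$ in Case II. These $M$ intervals are disjoint, and their order does not depend on $\eta$. Separate them by points $z_c$, so that each cell contains one interval. This fixes the configuration.

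Split each interval into $N$ equal *bins*. Let $(c,i)$ denote the $i$-th bin from the left in cell $c$.

For a set $S$ of $n$ distinct bins, let $\nu(S)$ be its count vector. Let $\mathbb P_S$ be the law of $\delta$ when one observation is drawn uniformly from each bin of $S$ and the observations are presented in random order. For a bin $B\notin S$ in cell $c$, define
$$f(S,B)=\mathbb P_S\{\delta>\text{midpoint of }B\},\qquad g(S,B)=c+\#\{\text{bins of }S\text{ to the left of }B\}.$$
Thus $g(S,B)$ is the index of the gap containing $B$.

**Selecting homogeneous bins.** We use the finite Ramsey theorem. Given a subset size, a number of colors and a target size, there is an $N$ such that every coloring of the subsets of $\{1,\dots,N\}$ of that size is constant on some set of the target size.

Fix $L\ge2n+1$. Color each set $\{i_1<\dots<i_{n+1}\}\subset\{1,\dots,N\}$ by the list of integers $\lfloor Lf(S,B)\rfloor$, indexed by all cell sequences $c_1\le\dots\le c_{n+1}$ and all $r\in\{1,\dots,n+1\}$, where
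$$B=(c_r,i_r),\qquad S=\{(c_j,i_j):j\ne r\}.$$
The number of colors depends only on $n$ and $L$. So for some $N=N(L)$, not depending on $\eta$, there is a monochromatic set of size $ML$.

Split this set into consecutive blocks $H_1,\dots,H_M$ of size $L$, and *select* the bins $(c,i)$ with $i\in H_c$. Any $n+1$ selected bins, read from left to right, have nondecreasing cells and increasing indices. The pair $(\nu(S),g(S,B))$ determines $(c_1,\dots,c_{n+1},r)$. Hence there is a $[0,1]$-valued function $f_L$ such that, for selected bins,
$$\lfloor Lf(S,B)\rfloor/L=f_L(\nu(S),g(S,B)).\tag{2}$$
Set $f_L(\nu,0)=1$ and $f_L(\nu,n+M+1)=0$.

**Choosing the scale.** If $\nu(S)=\nu^\circ$, the product of the bins of $S$ fills a fraction $N^{-n}$ of the cube $\prod_i(x_i,x_i+\eta)$. Enumerate the rational closed intervals. Because $N(L)$ does not depend on $\eta$, the Lebesgue point property lets us choose $\eta=\eta_L\le1/L$ such that
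$$\big|\mathbb P_S\{\delta\in I\}-\bar\delta(I\mid x)\big|\le1/L\tag{3}$$
for the first $L$ intervals $I$ and all $S$ with $\nu(S)=\nu^\circ$.

Select bins at this scale. Pass to a subsequence of $L$ along which $f_L\to f_\infty$, and define
$$q(\nu,v)=f_\infty(\nu,v)-f_\infty(\nu,v+1),\qquad 0\le v\le n+M.$$

Call a set $S$ of $n$ selected bins *spread* if every gap contains a selected bin outside $S$. Since $L\ge2n+1$, spread sets exist for every count vector. For spread $S$, let $a_g\le b_g$ be the smallest and largest midpoints of such bins in gap $g$. Put $b_0=-\infty$ and $a_{n+M+1}=\infty$.

The events $E_v=\{b_v<\delta\le a_{v+1}\}$ are disjoint. By (2),
$$\mathbb P_S(E_v)=q(\nu(S),v)+o(1),\tag{4}$$
uniformly over spread $S$. Thus $q\ge0$. Its sum over $v$ telescopes to $1$, so $q$ is a transport rule.

**Comparing risks.** Fix $\theta$. Let $G_L$ be the continuous distribution that puts mass $\theta_c/L$ uniformly on each selected bin of cell $c$. Under $G_L$, the pair $(\nu,V)$ has exactly the law described in Step 1. In particular, $R(G_L,\delta^*)=\rho(\theta,q^*)$.

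With probability $1-O(1/L)$, the observations occupy $n$ distinct bins that form a spread set $S$. Given $S$, the estimator has law $\mathbb P_S$.

The interval $[G_L(b_v),G_L(a_{v+1})]$ is determined by $S$ and has length at most $2/L$. It contains $V_v$, and on $E_v$ it contains $G_L(\delta)$. Let $m_v(S)$ be the infimum of $\ell$ on this interval, and let
$$\ell_L(u)=\inf\{\ell(u'):|u'-u|\le2/L\}.$$
Then $m_v(S)\ge\ell_L(V_v)$, so (4) gives
$$R(G_L,\delta)\ge\mathbb E\Big[\mathbf 1\{S\text{ spread}\}\sum_v\mathbb P_S(E_v)\,m_v(S)\Big]\ge\mathbb E\sum_vq(\nu,v)\,\ell_L(V_v)-o(1).$$
Lower semicontinuity gives $\ell_L\uparrow\ell$. Hence $\liminf_LR(G_L,\delta)\ge\rho(\theta,q)$, and so $\rho(\theta,q)-\rho(\theta,q^*)\le\varepsilon(\delta)$. This proves the first claim.

**Comparing decisions.** Let $S$ be spread with $\nu(S)=\nu^\circ$, and let $v=v^*(\nu^\circ)$. If $\delta^*(x)=x_i$, then both $b_v$ and $a_{v+1}$ lie in $(x_i,x_i+\eta_L)$. If $\delta^*(x)=t$, then they lie in the two anchor intervals.

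In either case, $E_v\subset\{|\delta-\delta^*(x)|\le\eta_L\}$. By (3) and (4), $q(\nu^\circ,v)\le\bar\delta(I\mid x)$ for every rational closed interval $I$ with $\delta^*(x)$ in its interior. Shrinking $I$ to this point proves the second claim. ∎

### B.4 Proof of Lemma 3.2

Fix $\nu$, and call cell $c$ *active* if $\nu_c+\gamma_c>0$. By (1),
$$\mathbb E_\nu[\ell(V_g)-\ell(V_{g-1})]=\int K_g\,d\mu,\qquad K_g(u)=\mathbb P_\nu\{V_{g-1}<u<V_g\}.$$
For gaps in inactive cells, $K_g=0$. The two gaps adjacent to $v^*(\nu)$ lie in active cells. So it suffices to show that, in active cells, $\int K_g\,d\mu$ is positive for gaps to the right of $v^*(\nu)$ and negative for gaps to the left.

**Computing $K_g$.** Let gap $g$ lie in an active cell $c$. Suppose $j$ observations lie to its left, of which $i$ are in cell $c$. Put
$$m=\nu_c,\qquad a=\sum_{c'<c}(\nu_{c'}+\gamma_{c'}),\qquad b=\sum_{c'>c}(\nu_{c'}+\gamma_{c'}),\qquad\sigma=a+i.$$
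Then $a+m+\gamma_c+b=n+1$, and
$$\sigma=j+\sum_{c'<c}\gamma_{c'},\qquad\sigma+\gamma_c-1=j-\sum_{c'>c}\gamma_{c'}.\tag{5}$$

Suppose first that $a,b>0$. The pair $(T_{c-1},T_c)=(y,z)$ has density proportional to $y^{a-1}(z-y)^{m+\gamma_c-1}(1-z)^{b-1}$. The event $V_{g-1}<u<V_g$ means that $y<u<z$ and exactly $i$ of the $m$ uniform points lie below $u$. Therefore
$$K_g(u)\propto\int_0^u\!\!\int_u^1y^{a-1}(u-y)^i(z-u)^{m-i}(1-z)^{b-1}(z-y)^{\gamma_c-1}\,dz\,dy.$$
Substitute $u-y=u\xi$ and $z-u=(1-u)\zeta$, and write $\omega=u/(1-u)$. This gives
$$K_g(u)\propto u^\sigma(1-u)^{n-\sigma}\,\mathbb E\big[(\omega\xi+\zeta)^{\gamma_c-1}\big],\tag{6}$$
where $\xi\sim\mathrm{Beta}(i+1,a)$ and $\zeta\sim\mathrm{Beta}(m-i+1,b)$ are independent.

If $a=0$, then $y=0$, and the same calculation gives (6) with $\xi=1$. If $b=0$, it gives (6) with $\zeta=1$. Both cannot vanish, since there are two anchors. The expectation in (6) is finite because $K_g\le1$.

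**Monotonicity.** By (6),
$$\frac{K_g}{g_s}\propto\omega^{\sigma-s}\,\mathbb E\big[(\omega\xi+\zeta)^{\gamma_c-1}\big]=\omega^{\sigma+\gamma_c-1-s}\,\mathbb E\big[(\xi+\zeta/\omega)^{\gamma_c-1}\big].$$
We have $\gamma_c<1$ and $\xi,\zeta>0$. The first form is thus strictly decreasing when $\sigma\le s$. The second is strictly increasing when $\sigma+\gamma_c-1\ge s$. By Lemma B.1, it remains to check these conditions using (5).

*Case I*, where $s=k-1+\alpha$.

- A gap to the left of $X_{(k)}$ has $j\le k-1$. Hence $\sigma\le k-1+\alpha=s$.
- A gap to the right has $j\ge k$. Hence $\sigma+\gamma_c-1\ge k-(1-\alpha)=s$.

*Case II*, where $s=k$.

- A gap to the left of $\delta^{k,t}$ either has $j\le k-1$, or has $j=k$ and lies to the left of $t$. In the second situation, $\sum_{c'<c}\gamma_{c'}=0$. Either way, $\sigma\le k$.
- A gap to the right either has $j\ge k+1$, or has $j=k$ and lies to the right of $t$. In the second situation, $\sum_{c'>c}\gamma_{c'}=0$. Either way, $\sigma+\gamma_c-1\ge k$. ∎

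### B.5 Proof of Proposition 3.3

Write $w(\nu)=1-q(\nu,v^*(\nu))$ and
$$\Delta(\theta,\nu,v)=\mathbb E[\ell(V_v)-\ell(V_{v^*(\nu)})\mid\theta,\nu].$$
Then $|\Delta|\le2\|\ell\|_\infty$, and for all $\theta$,
$$\sum_\nu\sum_{v\ne v^*(\nu)}q(\nu,v)\,P_\theta(\nu)\,\Delta(\theta,\nu,v)\le\varepsilon(q).\tag{7}$$

Let $A$ be the pair of anchors, and let $J(\nu)$ be the set of ordinary cells with $\nu_c>0$. Fix a set $J$ of ordinary cells. On the face of the simplex where $\theta$ vanishes outside $J\cup A$, define
$$\pi_J(d\theta)=\prod_{c\in J\cup A}\theta_c^{\gamma_c-1}\,d\theta.$$

If $J(\nu)=J$, then $P_\theta(\nu)\,\pi_J(d\theta)$ is a finite positive multiple of $\mathrm{Dirichlet}(\nu+\gamma)$. Lemma 3.2 then gives
$$\int P_\theta(\nu)\,\Delta(\theta,\nu,v)\,\pi_J(d\theta)>0\qquad\text{for }v\ne v^*(\nu).$$

By dominated convergence, these finitely many integrals stay positive when $\pi_J$ is restricted to $\{\theta_c\ge\tau\text{ for all }c\in J\}$, for some small $\tau>0$. The restricted measure is finite, because the anchors have $\gamma_c>0$. Normalize it to a probability measure, and let $\kappa_J>0$ be the smallest of the resulting integrals.

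Integrate (7) against this probability measure. On its support, $P_\theta(\nu)=0$ unless $J(\nu)\subset J$. We obtain
$$\kappa_J\sum_{\nu:\,J(\nu)=J}w(\nu)\le\varepsilon(q)+2\|\ell\|_\infty\max_{\nu:\,J(\nu)\subsetneq J}w(\nu),$$
where an empty maximum is zero.

The case $J=\emptyset$ shows that $\varepsilon(q)\ge0$. Induction on $|J|$ then gives $w(\nu)\le C_0\,\varepsilon(q)$ for all $\nu$. The constants depend only on $n$, $\ell$ and the indices of the anchor cells. There are finitely many choices of these indices, so one $C_0$ serves for all. ∎

### B.6 Proofs of Theorem 3.4 and Corollary 3.5

Propositions 3.1 and 3.3 give $1-\bar\delta(\{\delta^*(x)\}\mid x)\le C_0\,\varepsilon(\delta)$ for almost every $x$. Since $\bar\delta$ is an average over $n!$ orderings, Theorem 3.4 follows with $C=n!\,C_0$.

An estimator whose risk nowhere exceeds that of $\delta^*$ has $\varepsilon(\delta)\le0$, and so equals $\delta^*$. Thus $\delta^*$ is admissible in both cases.

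(a) Necessity follows from Lemma 2.1. In Case I, $\varepsilon(\delta)=\sup_FR(F,\delta)-r_k$. This is positive unless $\delta=X_{(k)}$, so $X_{(k)}$ is the unique minimax estimator.

(b) By Lemma 2.1, the risk of $\delta^{k,t}$ is at most $r_k$. Suppose $k\ge1$, so that $\psi(k-1)<0=\psi(k)$. For small $\tau>0$, the loss $\ell(u)+\tau(u-p)_+$ is then in Case I with index $k$. Applying (a) to this loss gives $\sup_FR(F,\delta)\ge r_k-\tau$ for every $\delta$. Now let $\tau\downarrow0$. If $k=0$, use $\ell(u)+\tau(p-u)_+$, which is in Case I with index $1$.

(c) Symmetry gives $\psi(n/2)=0$. By Appendix B.1, odd $n$ is in Case I with $k=(n+1)/2$, and even $n$ is in Case II with $k=n/2$. ∎

### B.7 Proof of Theorem 3.6

Suppose the total risk of $(\delta_1,\dots,\delta_d)$ nowhere exceeds that of $(\delta_1^*,\dots,\delta_d^*)$.

**Reduction.** Apply Appendix B.3 at a Lebesgue point $x$ of the joint ordered data. Construct cells for each sample, and list all cells sample by sample. A set $S$ now contains $n_h$ bins from sample $h$, for every $h$. For a bin $B$ of sample $h$, define $f(S,B)$ using $\delta_h$, and compute its gap within sample $h$.

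Color sets of $1+\sum_hn_h$ indices, using all choices of cell sequence and $r$ that are compatible with these sample sizes. The triple $(\nu,h,g)$ determines the choice, where $\nu=(\nu^1,\dots,\nu^d)$. So (2) holds with a function $f_L(\nu,h,g)$.

Draw the samples independently from their distributions $G_L$. The two comparisons in Appendix B.3 apply to each coordinate. They give rules $q_h(\nu,\cdot)$ such that
$$\sum_\nu P_\theta(\nu)\sum_h\sum_vq_h(\nu,v)\,\Delta_h(\theta^h,\nu^h,v)\le0\quad\text{for all }\theta=(\theta^1,\dots,\theta^d),$$
and $q_h(\nu^\circ,v_h^*)\le\bar\delta_h(\{\delta_h^*(x)\}\mid x)$.

**Induction.** Apply Appendix B.5 with $w(\nu)=\sum_h\{1-q_h(\nu,v_h^*(\nu^h))\}$. Here $J$ ranges over sets of ordinary cells from all samples, and $\pi_J$ is the product of the measures for the separate samples.

When $J(\nu)=J$, the integral of $P_\theta(\nu)\Delta_h$ factorizes. It is a positive multiple of $\mathbb E_{\nu^h}[\ell_h(V_v)-\ell_h(V_{v_h^*})]$, which is positive for $v\ne v_h^*$ by Lemma 3.2. The induction gives $w\equiv0$. Hence $\delta_h=\delta_h^*$ almost surely, for every $h$. ∎

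### B.8 Proof of Theorem 3.7

Put $\beta=(n+1)/2-k\ge1/2$ and $y=\log\{u/(1-u)\}$. Define $\lambda>0$ by
$$\lambda\int_{1/2}^1\{4u(1-u)\}^{n/2}\,2\cosh(\beta y)\,du=1.\tag{8}$$
Let
$$\ell_1(u)=\mathbf 1\{u>\tfrac12\}-\lambda u,\qquad\ell_2(u)=\mathbf 1\{u<\tfrac12\}+\lambda u.$$
Under the loss $\ell_1(F(\delta_1))+\ell_2(F(\delta_2))$, the risk is one minus the coverage, plus $\lambda$ times the expected content. The competitor's risk therefore nowhere exceeds that of the sign-test interval.

**Reduction.** Use the Case I configuration with $\gamma_1=\gamma_M=1/2$. Both $\ell_1$ and $\ell_2$ are bounded and lower semicontinuous. So Appendix B.3 applies, with colors that record $f(S,B)$ for both endpoints.

It yields transport rules $q_1$ and $q_2$ whose total excess risk is at most zero. Since $\delta_1\le\delta_2$, their tail functions $f_\infty$ are ordered. We can therefore couple them into a single rule that outputs a pair of knots $v_1\le v_2$. The loss is additive, so the coupling does not change the risk.

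The proof in Appendix B.5 applies to this finite set of actions, provided the sign-test pair uniquely minimizes the $\mathbb E_\nu$-expected loss for every $\nu$. It then shows that the coupled rule always outputs that pair, and the theorem follows.

The expected loss of $(v_1,v_2)$ is
$$1+\sum_{v_1<g\le v_2}D_g,\qquad D_g=\lambda\int_0^1K_g(u)\,du-K_g(\tfrac12).$$
We show that, in active cells, $D_g<0$ for gaps inside the sign-test interval and $D_g>0$ for gaps outside it. This gives uniqueness, since $D_g=0$ in inactive cells and the gaps adjacent to both endpoints lie in active cells.

**A pointwise criterion.** By (6), $K_g(u)/K_g(1/2)$ is a probability mixture of functions $\{4u(1-u)\}^{n/2}e^{\chi(y)}$, where
$$\chi(y)=(\sigma-n/2)\,y-(1-\gamma_c)\log(1-w+we^y),\qquad w\in(0,1).$$
Fold the integral in $D_g$ about $u=1/2$ and compare with (8). It suffices to show that
$$\Gamma(y)=e^{\chi(y)}+e^{\chi(-y)}-2\cosh(\beta y)$$
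has the required strict sign for all $y>0$ and all $w$. By (5), we have $\sigma\le j+\frac12$ and $\sigma+\gamma_c-1\ge j-\frac12$.

**Gaps inside the interval.** Here $k\le j\le n-k$. The slope $\chi'(0)$ lies strictly between $\sigma+\gamma_c-1-n/2$ and $\sigma-n/2$, so $|\chi'(0)|<\beta$. Since $\chi$ is concave and $\chi(0)=0$,
$$e^{\chi(y)}+e^{\chi(-y)}\le2\cosh(\chi'(0)y)<2\cosh(\beta y).$$

**Gaps to the right.** Here $j\ge n-k+1$. We can write
$$\chi(y)=(\beta+\kappa)\,y+(1-\gamma_c)\,h(y),\qquad h(y)=-\log\{w+(1-w)e^{-y}\},$$
with $\kappa\ge0$. For $y>0$, use $e^x\ge1+x$, then $h(y)>0$ and $2\beta\ge1$, to get
$$\Gamma(y)\ge(1-\gamma_c)\{e^{\beta y}h(y)+e^{-\beta y}h(-y)\}\ge(1-\gamma_c)\,e^{-\beta y}\{e^yh(y)+h(-y)\}.$$
The inequality $-\log x>1-x$ for $x\ne1$ gives $h(\pm y)>(1-w)(1-e^{\mp y})$. Hence $e^yh(y)+h(-y)>0$, and so $\Gamma(y)>0$.

Gaps to the left follow by reflecting the line, since the loss and the pseudo-counts are symmetric. ∎

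### B.9 Proof of Proposition 4.1

The assumption on $p$ implies $k<(n+2)p<k+1$ and $k+2<(n+2)(1-p)<k+3$. Both order statistics are therefore admissible, by Section 4.1.

Put $\theta=F(t)$. Exactly $k$ observations lie below $t$ with probability $\binom nk\theta^k(1-\theta)^{k+1}$. Given this event, $F(X_{(k)})=\theta Z$ with $Z\sim\mathrm{Beta}(k,1)$, and
$$(\theta-p)^2-\mathbb E(\theta Z-p)^2=2\theta\Big(\frac{\theta}{k+2}-\frac p{k+1}\Big).$$
The change in risk for the upper estimate is obtained by replacing $\theta$ with $1-\theta$. The total change is
$$2\binom nk\{\theta(1-\theta)\}^{k+1}\Big(\frac1{k+2}-\frac{2p}{k+1}\Big).$$
This is zero when $\theta\in\{0,1\}$. It is negative for all other $\theta$, because $p>\frac{k+1}{2k+4}$. ∎
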